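# A short convergence proof for maximizing the sum of coupled traces

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Zhang, and Li proved that, for a sum of coupled traces with positive semi-definite coefficient matrices, their self-consistent-field (SCF) iteration increases the objective and accumulates only at solutions of a nonlinear polar decomposition (NPD). We give a short proof of this theorem. The gain of one step is a sum of squares, and one of the squares bounds the NPD residual. Beyond elementary matrix algebra and compactness, the proof uses only the existence of a polar decomposition. It also covers the locally optimal conjugate gradient (LOCG) acceleration, whether the inner problem is solved exactly or by one or more SCF steps from the current iterate. Separately, using the Łojasiewicz inequality, we show that the column spaces of the SCF iterates converge if the Euclidean gradient has full column rank at one accumulation point, isolated or not.

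**Keywords** Coupled traces · Stiefel manifold · Nonlinear polar decomposition · SCF · LOCG

**Mathematics Subject Classification** 65F30 · 65H17 · 65K05 · 90C26

## 1 Introduction

We are concerned with the convergence of two methods for the problem

$$
\max_{X^{\mathrm T}X=I_k}\Big\{f(X):=\sum_{j=1}^{\ell}\big[\operatorname{tr}(X_j^{\mathrm T}A_jX_j)+2\operatorname{tr}(X_j^{\mathrm T}D_j)\big]\Big\}. \tag{1.1a}
$$

Here $X=[X_1,\dots,X_\ell]\in\mathbb R^{n\times k}$, the blocks $X_j$ and $D_j$ are $n\times k_j$, and each $A_j\in\mathbb R^{n\times n}$ is symmetric. Adding a multiple of $I_n$ to $A_j$ changes $f$ by a constant on the feasible set. As in [15], our standing assumption is therefore

$$
\boxed{A_j\succeq0\quad\text{for }1\le j\le\ell.} \tag{1.1b}
$$

With

$$
\mathscr A(X):=[A_1X_1,\dots,A_\ell X_\ell],\quad D:=[D_1,\dots,D_\ell],\quad \mathscr B(X):=\mathscr A(X)+D, \tag{1.2}
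$$

the Euclidean gradient of $f$ is $2\mathscr B(X)$.

Iterations that replace $X$ by a polar factor of the gradient have been studied in several settings. Bolla et al. [3] treated the case of all $k_j=1$ and $D=0$, Nie, Zhang, and Li [12] the case $\ell=1$, and Journée et al. [5] general convex objectives. For (1.1), Wang, Zhang, and Li [15] added a rotation within each block, and accelerated the resulting SCF iteration by LOCG. Their main convergence theorem is [15, Theorem 3.1], and its LOCG counterpart is [15, Theorem 4.1]. The former is proved through several trace and singular value inequalities, followed by an argument by contradiction. The latter takes about two further pages of perturbation estimates.

This theory was generalized in [7]. The shortest route we know of is outlined, for a related objective, in [8, Sect. 2.2]. It combines the gradient inequality for a convex function with the Procrustes trace inequality and its equality case, and it refers to [7] for the passage to the limit.

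Our aim is to replace all of these steps by one identity, (2.5) below. The identity bounds the residual of the limiting equation directly, so that the limit is taken in a polynomial equation. The proof of the main theorem then needs no trace inequality, no separate equality case, and no continuity of singular values or polar factors. It consists of Lemmas 2.1 and 2.2 and the few lines after Theorem 3.1. The LOCG theorem follows from the same residual bound.

Two ingredients have close precedents. The computation in Lemma 2.1 underlies the error bounds for polar factors of Hu and Ye [4] and Yang [16]. Those bounds involve the smallest singular value and are informative at full rank. We use the computation to bound the residual instead, which requires no rank condition. Also, Li, Wang, and Yang [9, Lemma 3.1] observed, for a related problem, that the LOCG search space contains the columns of the Euclidean gradient. Lemma 4.1 rests on that observation.

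Section 2 derives the identity and the necessary conditions for a global maximizer. Sections 3 and 4 treat the SCF iteration and its acceleration. Section 5, on which the earlier proofs do not depend, removes the isolation hypotheses from [15, Theorem 3.2] by means of the Łojasiewicz inequality. Section 6 concludes.

**Notation.** We write $\mathbb O^{n\times k}=\{X\in\mathbb R^{n\times k}:X^{\mathrm T}X=I_k\}$, $\langle X,Y\rangle=\operatorname{tr}(X^{\mathrm T}Y)$, and $\operatorname{sym}(C)=(C+C^{\mathrm T})/2$. The subscript $j$ on an $n\times k$ matrix selects its $j$th column block. For a matrix $B$, $\mathcal R(B)$ is its column space and $\sigma_{\min}(B)$ its smallest singular value. Its spectral, Frobenius, and trace norms are $\|B\|_2$, $\|B\|_{\mathrm F}$, and $\|B\|_{\mathrm{tr}}$. Convergence of subspaces means convergence of their orthogonal projectors.

A *polar decomposition* of $B\in\mathbb R^{n\times k}$, $k\le n$, is a factorization $B=Y\Lambda$ with $Y\in\mathbb O^{n\times k}$ and $\Lambda\succeq0$. A thin SVD $B=U\Sigma V^{\mathrm T}$ supplies one, with $Y=UV^{\mathrm T}$. Since $\Lambda^2=B^{\mathrm T}B$, the matrix $\Lambda$ is unique and has the same singular values as $B$. If $\operatorname{rank}(B)=k$, the *polar factor* $Y=B\Lambda^{-1}$ is unique too.

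## 2 KKT condition and nonlinear polar decomposition

The orthogonal projection onto the tangent space of $\mathbb O^{n\times k}$ at $X$ is $\Pi_X(Z)=Z-X\operatorname{sym}(X^{\mathrm T}Z)$ [1]. The Riemannian gradient of $f$ is thus $2\mathscr G(X)$, where

$$
\mathscr G(X):=\mathscr B(X)-X\operatorname{sym}(X^{\mathrm T}\mathscr B(X)), \tag{2.1}
$$

and the KKT condition is $\mathscr G(X)=0$. The methods of [15] aim at the stronger conditions

$$
\mathscr B(X_*)=X_*[X_*^{\mathrm T}\mathscr B(X_*)],\quad X_*^{\mathrm T}\mathscr B(X_*)\succeq0,\quad X_{*j}^{\mathrm T}D_j\succeq0\ \text{ for }1\le j\le\ell. \tag{2.2}
$$

The first two say that $X_*$ is a polar factor of $\mathscr B(X_*)$. This is the NPD, and it implies the KKT condition.

**Lemma 2.1** *If $B=Y\Lambda$ is a polar decomposition and $X\in\mathbb O^{n\times k}$, then*

$$
\|(Y-X)\Lambda^{1/2}\|_{\mathrm F}^2=2\langle Y-X,B\rangle=2\big[\|B\|_{\mathrm{tr}}-\operatorname{tr}(X^{\mathrm T}B)\big]. \tag{2.3}
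$$

*Proof* Multiply $(Y-X)^{\mathrm T}(Y-X)=2I_k-X^{\mathrm T}Y-Y^{\mathrm T}X$ by $\Lambda$ and take traces. The result is $2\operatorname{tr}(\Lambda)-2\operatorname{tr}(X^{\mathrm T}B)$, and $\operatorname{tr}(\Lambda)=\langle Y,B\rangle=\|B\|_{\mathrm{tr}}$. □

An *SCF step* takes $X\in\mathbb O^{n\times k}$ to $X^+\in\mathbb O^{n\times k}$ by

$$
\mathscr B(X)=Y\Lambda,\qquad Y_j^{\mathrm T}D_j=Q_jM_j,\qquad X_j^+=Y_jQ_j\quad\text{for }1\le j\le\ell. \tag{2.4}
$$

The first two equations are polar decompositions, chosen arbitrarily when they are not unique. Note that $(X_j^+)^{\mathrm T}D_j=M_j\succeq0$. Let $\beta$ be the maximum of $\|\mathscr B(X)\|_2$ over $\mathbb O^{n\times k}$.

**Lemma 2.2** *For any SCF step, with $\Delta=Y-X$,*

$$
f(X^+)-f(X)=\|\Delta\Lambda^{1/2}\|_{\mathrm F}^2+\sum_{j=1}^\ell\|A_j^{1/2}\Delta_j\|_{\mathrm F}^2+\sum_{j=1}^\ell\|(Q_j-I)M_j^{1/2}\|_{\mathrm F}^2, \tag{2.5}
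$$

*and the first two terms on the right add up to $f(Y)-f(X)$. In particular,*

$$
\|\mathscr B(X)-X\Lambda\|_{\mathrm F}^2\le\beta\,[f(X^+)-f(X)]. \tag{2.6}
$$

*Proof* Expand the quadratic $f$ about $X$, and note that $Q_j$ leaves $\operatorname{tr}(Y_j^{\mathrm T}A_jY_j)$ unchanged:

$$
\begin{aligned}
f(Y)-f(X)&=2\langle Y-X,\mathscr B(X)\rangle+\sum_j\|A_j^{1/2}\Delta_j\|_{\mathrm F}^2,\\
f(X^+)-f(Y)&=\sum_j2\langle Q_j-I,\,Y_j^{\mathrm T}D_j\rangle .
\end{aligned}
$$

Applying Lemma 2.1 to each inner product gives (2.5). Inequality (2.6) follows because $\mathscr B(X)-X\Lambda=(\Delta\Lambda^{1/2})\Lambda^{1/2}$ and $\|\Lambda\|_2\le\beta$. □

**Theorem 2.1** ([15, Theorem 2.1]) *Every global maximizer $X_*$ of (1.1) satisfies (2.2).*

*Proof* A step from $X_*$ cannot increase $f$, so $\mathscr B(X_*)=X_*\Lambda$ by (2.6). We may therefore choose $Y=X_*$ in (2.4). The last sum in (2.5) must then vanish, whence $X_{*j}^{\mathrm T}D_j=Q_jM_j=M_j\succeq0$. □

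## 3 SCF for nonlinear polar decomposition

### 3.1 SCF iteration

The iteration of [15] repeats the step (2.4). There the initial guess is first rotated blockwise, which is covered here since $X^{(0)}$ is arbitrary.

> **Algorithm 1** SCF iteration for (1.1)
>
> **Input:** $X^{(0)}\in\mathbb O^{n\times k}$.
>
> For $i=0,1,\dots$, obtain $X^{(i+1)}$ from $X^{(i)}$ by an SCF step (2.4).

We denote the factors in step $i$ by $Y^{(i)}$, $\Lambda_i$, $Q_j^{(i)}$, and $M_j^{(i)}$, and put $\delta_i:=f(X^{(i+1)})-f(X^{(i)})$.

### 3.2 Convergence analysis

The next theorem is the main theorem of [15]. The assumption made there that no $\delta_i$ vanishes is not needed.

**Theorem 3.1** ([15, Theorem 3.1]) *Under (1.1b), the iterates of Algorithm 1 have the following properties.*

(a) *For every $i\ge0$,*

$$
\begin{aligned}
\delta_i\ \ge\ &2\Big[\|\mathscr B(X^{(i)})\|_{\mathrm{tr}}-\operatorname{tr}\big((X^{(i)})^{\mathrm T}\mathscr B(X^{(i)})\big)\Big]\\
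&+2\sum_{j=1}^\ell\Big[\|(Y_j^{(i)})^{\mathrm T}D_j\|_{\mathrm{tr}}-\operatorname{tr}\big((Y_j^{(i)})^{\mathrm T}D_j\big)\Big]\ \ge\ 0.
\end{aligned}\tag{3.1}
$$

*The last inequality is strict whenever $\mathcal R(\mathscr B(X^{(i)}))\not\subseteq\mathcal R(X^{(i)})$, or $(X^{(i)})^{\mathrm T}\mathscr B(X^{(i)})\not\succeq0$, or some $(Y_j^{(i)})^{\mathrm T}D_j\not\succeq0$.*

(b) *The values $f(X^{(i)})$ are nondecreasing and converge.*

(c) *If $\mathscr B(X^{(i)})$ has rank $k$ and each $(Y_j^{(i)})^{\mathrm T}D_j$ has rank $k_j$, then only one $X^{(i+1)}$ is possible.*

(d) *Every accumulation point $X_*$ of $\{X^{(i)}\}$ satisfies (2.2).*

*Proof* By Lemma 2.1, the lower bound in (3.1) is the sum of the first and third terms of (2.5). If it vanishes, then $\mathscr B(X^{(i)})=X^{(i)}\Lambda_i$ and $(Y_j^{(i)})^{\mathrm T}D_j=M_j^{(i)}$ for all $j$, which excludes the three alternatives. This proves (a). Item (b) follows because $f$ is bounded on $\mathbb O^{n\times k}$. Item (c) is the uniqueness of the polar factor at full rank.

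For (d), we have $\delta_i\to0$ by (b), so (2.6) gives

$$
\|\mathscr B(X^{(i)})-X^{(i)}\Lambda_i\|_{\mathrm F}^2\le\beta\delta_i\to0. \tag{3.2}
$$

Let $X^{(i)}\to X_*$ along a subsequence. Multiplying the residual by $(X^{(i)})^{\mathrm T}$ shows that $\Lambda_i\to X_*^{\mathrm T}\mathscr B(X_*)$ along it. Now (2.2) is the limit of (3.2), of $\Lambda_i\succeq0$, and of $(X_j^{(i)})^{\mathrm T}D_j\succeq0$ for $i\ge1$. □

*Remark 3.1* Since $\mathscr G(X)=\Pi_X(\mathscr B(X)-X\Lambda)$, summing (3.2) also gives

$$
\min_{0\le i<N}\|\mathscr G(X^{(i)})\|_{\mathrm F}^2\le\frac{\beta}{N}\Big[\max_{\mathbb O^{n\times k}}f-f(X^{(0)})\Big].
$$

The identity (2.5) also controls the iterates themselves. We combine it with a standard fact (cf. [11, Lemma 4.10]).

**Lemma 3.1** *Let $p_*$ be an isolated accumulation point of a sequence $\{p_i\}$ in a compact metric space. Suppose that $p_{i+1}\to p_*$ along every subsequence on which $p_i\to p_*$. Then $p_i\to p_*$.*

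*Proof* Take a closed ball $K$ of positive radius about $p_*$ containing no other accumulation point, and let $\mathbb I=\{i:p_i\in K\}$. The set $\mathbb I$ is infinite, and $p_i\to p_*$ along $\mathbb I$ by compactness. Hence $i+1\in\mathbb I$ for all large $i\in\mathbb I$, so $\mathbb I$ contains all large integers. □

**Theorem 3.2** (cf. [15, Theorem 3.2]) *Let $X_*$ be an accumulation point of the iterates of Algorithm 1.*

(a) *The subspaces $\mathcal R(X^{(i)})$ accumulate at $\mathcal R(X_*)$.*

(b) *Suppose that $\mathcal R(X_*)$ is isolated among the accumulation points of $\{\mathcal R(X^{(i)})\}$, and that $\operatorname{rank}(\mathscr B(X'))=k$ for every accumulation point $X'$ with $\mathcal R(X')=\mathcal R(X_*)$. Then $\mathcal R(X^{(i)})\to\mathcal R(X_*)$.*

(c) *Suppose that $X_*$ is isolated among the accumulation points of $\{X^{(i)}\}$, that $\operatorname{rank}(\mathscr B(X_*))=k$, and that each $X_{*j}^{\mathrm T}D_j$ is nonsingular. Then $X^{(i)}\to X_*$.*

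*Proof* Item (a) holds because $X\mapsto XX^{\mathrm T}$ is continuous. For the other items, (2.5) gives

$$
\sigma_{\min}(\mathscr B(X^{(i)}))\,\|Y^{(i)}-X^{(i)}\|_{\mathrm F}^2+\sum_j\sigma_{\min}\big((Y_j^{(i)})^{\mathrm T}D_j\big)\,\|Q_j^{(i)}-I\|_{\mathrm F}^2\le\delta_i\to0. \tag{3.3}
$$

In (b), take a subsequence on which $\mathcal R(X^{(i)})\to\mathcal R(X_*)$. By compactness and the rank hypothesis, the first coefficient in (3.3) is eventually bounded away from $0$ on it. So $Y^{(i)}-X^{(i)}\to0$ and $\mathcal R(X^{(i+1)})=\mathcal R(Y^{(i)})\to\mathcal R(X_*)$.

In (c), take a subsequence on which $X^{(i)}\to X_*$. Then (3.3) yields first $Y^{(i)}\to X_*$ and next $Q_j^{(i)}\to I$, so $X^{(i+1)}\to X_*$. In both cases Lemma 3.1 applies. □

*Remark 3.2* Items (a) and (c) are as in [15]. Item (b) is narrower than [15, Theorem 3.2(b)], which assumes full rank at $X_*$ only. The proof there considers subsequences on which the matrices $X^{(i)}$ tend to $X_*$. However, Lemma 3.1 requires all subsequences on which the subspaces tend to $\mathcal R(X_*)$, and these may accumulate at other bases of $\mathcal R(X_*)$. The statement in [15] is nevertheless true as printed, and it follows from Theorem 5.1.

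## 4 Acceleration by LOCG

### 4.1 The accelerated iteration

Given $X\in\mathbb O^{n\times k}$, let $W\in\mathbb O^{n\times m}$ have $X$ as its first $k$ columns and satisfy $\mathcal R(\mathscr G(X))\subseteq\mathcal R(W)$. The *reduced problem* is

$$
\max_{Z\in\mathbb O^{m\times k}}f(WZ). \tag{4.1}
$$

It has the form (1.1), with data $W^{\mathrm T}A_jW\succeq0$ and $W^{\mathrm T}D_j$, and with $\widetilde{\mathscr B}(Z)=W^{\mathrm T}\mathscr B(WZ)$ in place of $\mathscr B$. The point $X$ corresponds to $Z^{(0)}=W^{\mathrm T}X$.

> **Algorithm 2** LOCG acceleration [15]
>
> **Input:** $X^{(0)}\in\mathbb O^{n\times k}$, with $X^{(-1)}$ empty.
>
> For $i=0,1,\dots$:
>
> 1. Extend $X^{(i)}$ to an orthonormal basis matrix $W$ of $\mathcal R([X^{(i)},\mathscr G(X^{(i)}),X^{(i-1)}])$.
> 2. Let $Z$ be either an exact maximizer of (4.1), or the result of one or more SCF steps for (4.1) started at $Z^{(0)}=W^{\mathrm T}X^{(i)}$.
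> 3. Set $X^{(i+1)}=WZ$.

### 4.2 Convergence analysis

The first inner step is itself an SCF step for the original problem.

**Lemma 4.1** *If $Z^{(0)}\mapsto Z^+$ is an SCF step for (4.1), then $X\mapsto WZ^+$ is an SCF step for (1.1).*

*Proof* By (2.1), the columns of $\mathscr B(X)$ lie in $\mathcal R(W)$, so $\mathscr B(X)=WW^{\mathrm T}\mathscr B(X)=W\widetilde{\mathscr B}(Z^{(0)})$. A polar decomposition $\widetilde{\mathscr B}(Z^{(0)})=\widetilde Y\Lambda$ therefore gives the polar decomposition $\mathscr B(X)=(W\widetilde Y)\Lambda$. Since $\widetilde Y_j^{\mathrm T}(W^{\mathrm T}D_j)=(W\widetilde Y_j)^{\mathrm T}D_j$, the same $Q_j$ serve both problems. □

The next theorem contains [15, Theorem 4.1], in which every inner solve is exact. It also covers inexact solves, without the safeguard step proposed in [15].

**Theorem 4.1** *Under (1.1b), the iterates of Algorithm 2 have the following properties.*

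(a) *For $i\ge1$ and all $j$, $(X_j^{(i)})^{\mathrm T}D_j\succeq0$. If $X^{(i)}$ comes from an exact inner solve, then also $(X^{(i)})^{\mathrm T}\mathscr B(X^{(i)})\succeq0$.*

(b) *The values $f(X^{(i)})$ are nondecreasing and converge.*

(c) *Every accumulation point of $\{X^{(i)}\}$ satisfies (2.2), and hence is a KKT point.*

*Proof* We have $Z_j^{\mathrm T}(W^{\mathrm T}D_j)=(WZ)_j^{\mathrm T}D_j$ and $Z^{\mathrm T}\widetilde{\mathscr B}(Z)=(WZ)^{\mathrm T}\mathscr B(WZ)$. So (a) is Theorem 2.1 for (4.1) if the solve is exact, and follows from (2.4) otherwise.

In either case $f(X^{(i+1)})\ge f(WZ^+)$ for some SCF step $Z^{(0)}\mapsto Z^+$, by maximality or by (2.5). Lemmas 4.1 and 2.2 now give (b), and they give (3.2) with $\Lambda_i=[\mathscr B(X^{(i)})^{\mathrm T}\mathscr B(X^{(i)})]^{1/2}$. The three sentences after (3.2) then prove (c). □

## 5 Convergence without isolation

We return to Algorithm 1. It is noted in [15] that no simple way is known to verify the isolation hypotheses. We show that they can be dropped, using the following classical result.

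**Łojasiewicz inequality** ([10]; see [13, Proposition 2.2]) *Let $g$ be real analytic on an analytic submanifold $\mathcal M$ of a Euclidean space. For each $x_0\in\mathcal M$ there are $c>0$ and $\theta\in[1/2,1)$ such that $|g(x)-g(x_0)|^\theta\le c\,\|\operatorname{grad}g(x)\|$ for all $x\in\mathcal M$ near $x_0$.*

This inequality was applied to polar iterations without block rotations in [4, 6, 14]. The summation in Step 1 below is the standard one of [2]. The rotations $Q_j^{(i)}$ need not tend to $I$, so we follow quantities that they leave unchanged.

**Theorem 5.1** *Assume (1.1b), and let $X_*$ be an accumulation point of the iterates of Algorithm 1 with $\operatorname{rank}(\mathscr B(X_*))=k$.*

(a) *$\mathcal R(X_j^{(i)})\to\mathcal R(X_{*j})$ for every $j$, and hence $\mathcal R(X^{(i)})\to\mathcal R(X_*)$.*

(b) *$X_j^{(i)}\to X_{*j}$ for every $j$ such that $X_{*j}^{\mathrm T}D_j$ is nonsingular.*

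*Proof* Put $\Delta^{(i)}=Y^{(i)}-X^{(i)}$, $f_*=\lim f(X^{(i)})$, and $e_i=f_*-f(X^{(i)})\ge0$. By (2.5), with constants independent of $i$,

$$
\Delta^{(i)}\Lambda_i=O(\sqrt{\delta_i}),\qquad \mathscr A(\Delta^{(i)})=O(\sqrt{\delta_i}). \tag{5.1}
$$

*Step 1: $\sum_i\sqrt{\delta_i}<\infty$.* We have $\mathscr B(Y^{(i)})=Y^{(i)}\Lambda_i+\mathscr A(\Delta^{(i)})$, and $\Pi_{Y^{(i)}}$ annihilates the first term. Hence $\mathscr G(Y^{(i)})=O(\sqrt{\delta_i})$. By Lemma 2.2, $f(X^{(i)})\le f(Y^{(i)})\le f(X^{(i+1)})$, so $f(Y^{(i)})\to f_*$.

Cover the compact set $\{Y\in\mathbb O^{n\times k}:f(Y)=f_*\}$ by finitely many open neighborhoods on which $|f-f_*|\le1$ and the Łojasiewicz inequality holds. Take the largest of their exponents $\theta$. All but finitely many $Y^{(i)}$ lie in these neighborhoods, so for some $c>0$ and all large $i$,

$$
e_{i+1}^{\theta}\le\big(f_*-f(Y^{(i)})\big)^\theta\le c\sqrt{\delta_i}.
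$$

Since $\delta_i=e_i-e_{i+1}$ and $e_i^\theta e_{i+1}^{1-\theta}\le\theta e_i+(1-\theta)e_{i+1}$, we get for large $i$

$$
\delta_i\le\frac{e_i^\theta\,(e_i^{1-\theta}-e_{i+1}^{1-\theta})}{1-\theta}\le\sqrt{\delta_{i-1}}\;t_i,\qquad t_i:=\frac{c\,(e_i^{1-\theta}-e_{i+1}^{1-\theta})}{1-\theta}\ge0 .
$$

Thus $2\sqrt{\delta_i}\le\sqrt{\delta_{i-1}}+t_i$. Summing proves the claim, because $\sum_i t_i$ telescopes.

*Step 2: convergent invariants.* Let $C_j=[A_j,D_j]$ and $\Phi_j(X)=C_j^{\mathrm T}X_jX_j^{\mathrm T}C_j$. Omitting the index $i$, we have $\Delta^{\mathrm T}Y=I-X^{\mathrm T}Y=-X^{\mathrm T}\Delta$. By (5.1),

$$
\Delta^{\mathrm T}\mathscr B(X)=-X^{\mathrm T}\Delta\Lambda=O(\sqrt\delta).
$$

The $j$th diagonal block of this matrix is $\Delta_j^{\mathrm T}A_jX_j+\Delta_j^{\mathrm T}D_j$. As $\Delta_j^{\mathrm T}A_j=O(\sqrt\delta)$ by (5.1), it follows that $\Delta_j^{\mathrm T}C_j=O(\sqrt\delta)$. Therefore

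$$
\Phi_j(X^{(i+1)})=\Phi_j(Y^{(i)})=\Phi_j(X^{(i)})+O(\sqrt{\delta_i}),
$$

and $\Phi_j(X^{(i)})$ converges by Step 1.

*Step 3: the accumulation points.* Let $X'$ be any accumulation point. By Step 2, the matrices $(X_j')^{\mathrm T}C_j$ and $X_{*j}^{\mathrm T}C_j$ have the same Gram matrix. So there are $P_j\in\mathbb O^{k_j\times k_j}$ with $(X_j'P_j-X_{*j})^{\mathrm T}C_j=0$. Put $P=\operatorname{diag}(P_1,\dots,P_\ell)$. The columns of $A_jX_{*j}+D_j$ lie in $\mathcal R(C_j)$, and hence

$$
\langle X_*-X'P,\ \mathscr B(X_*)\rangle=0.
$$

By Theorem 3.1(d) and the rank hypothesis, $\mathscr B(X_*)=X_*\Lambda_*$ with $\Lambda_*\succ0$. Lemma 2.1 then forces $X'P=X_*$. Thus $\mathcal R(X_j')=\mathcal R(X_{*j})$ for every accumulation point $X'$, and compactness gives (a).

Finally, $(X_j')^{\mathrm T}D_j=P_j(X_{*j}^{\mathrm T}D_j)$, and both $(X_j')^{\mathrm T}D_j$ and $X_{*j}^{\mathrm T}D_j$ are positive semi-definite by Theorem 3.1(d). So $I$ and $P_j$ are both polar factors of $(X_j')^{\mathrm T}D_j$. If $X_{*j}^{\mathrm T}D_j$ is nonsingular, uniqueness gives $P_j=I$, and compactness gives (b). □

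## 6 Concluding remarks

Under (1.1b), the identity (2.5) yields Theorems 2.1, 3.1, and 4.1 of [15] in a few lines each, with no added hypothesis. Together with Lemma 3.1, it also yields parts (a) and (c) of [15, Theorem 3.2]. For part (b) of that theorem, our elementary argument needs a stronger rank hypothesis. We obtain the printed statement from Theorem 5.1, which uses the Łojasiewicz inequality and requires no isolation.

Theorem 5.1 is restricted to Algorithm 1 and to the existence of a full-rank accumulation point. We have not addressed convergence of the whole LOCG sequence, or the linear rates observed in [15].
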